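# The Price of Privacy in On-Line Microgrid Coordination: A Tight Worst-Case Law for Convex Dispatch with Chance Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much cooperating microgrids (MGs) must pay, in the worst case, to be dispatched on line without learning about each other. We consider a fixed number of buses with $N$ MGs each, convex local models, independent private data, a quadratic regulation cost, and convex voltage limits that confine each bus injection to a range of order $\sqrt N$. The limits may be violated with frequency $\delta$, and the messages received by any $k$ MGs may leak $\varepsilon$ nats per time slot. First, we construct a protocol whose total cost exceeds the centralized zero-violation optimum by $O(\kappa)$, where $\kappa=\min\{N,\ k\min\{k,\ln(e+\delta/\varepsilon)\}/(\delta+\varepsilon)\}$. Second, for $\delta\le1/20$ and $\varepsilon$ below an absolute constant, we prove that no protocol has a better worst-case order. Third, it follows that perfect privacy over an infinite horizon has a price of order $\min\{N,k^2/\delta\}$, which is attained without a trusted collector. Fourth, if the coalition also observes the bus injections, the tolerance $\delta$ no longer helps and the order is $\min\{N,k/\varepsilon\}$.**

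***Index Terms*—Microgrids, Chance constraints, Information-theoretic privacy, Multi-agent system, Lower bounds.**

## I. Introduction

MGs that share a distribution network have three goals in on-line dispatch: low total cost, safe voltages, and privacy of their local states and costs. Cui et al. [1] pursue all three with consensus-based reinforcement learning (RL). They bound the long-run frequency of voltage violations and mask the local states before a collector broadcasts them. How far the three goals are compatible is left open. Encryption does not settle this question. An MG must know its own set point, and a set point that compensates for other loads can reveal those loads.

We show that the chance constraint, used in [1] to cope with uncertainty, also governs the price of privacy. With $N$ MGs per bus, coalition size $k$, violation frequency $\delta$, and leakage rate $\varepsilon$, define

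$$\kappa(\delta,\varepsilon)=\min\Big\{N,\ \frac{k\,d_*}{\delta+\varepsilon}\Big\},\qquad d_*=\min\Big\{k,\ \ln\Big(e+\frac{\delta}{\varepsilon}\Big)\Big\},\tag{1}$$

where $d_*=k$ if $\varepsilon=0$, and $\kappa(0,0)=N$.

Our model has convex local problems, independent private data, quadratic regulation cost, a fixed number of buses, and a convex safe set of width of order $\sqrt N$. For this model, the contributions are as follows. (i) Every system has a protocol whose cost is within $O(\kappa)$ of the centralized optimum without violations. (ii) For $\delta\le1/20$ and small $\varepsilon$, a matching worst-case lower bound holds for all protocols, including learning and encrypted ones. Thus perfect privacy costs order $N$ under a hard limit, but only $O(k^2/\delta)$ under a chance constraint. (iii) The perfectly private protocol can be run by the MGs themselves over private links. (iv) When the coalition also sees the bus injections, the same two bounds hold with $\kappa(0,\varepsilon)$. The gain from the chance constraint therefore concerns adversaries who see messages and set points but not the state of the grid.

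The constants are not optimized, and no learning rate is claimed.

## II. Literature Review

Consensus actor-critic methods with private rewards are analyzed in [2]. Constrained multi-agent RL with consensus is developed in [1], [3]. These works keep data local but do not bound what can be inferred from the messages.

The cost of differential privacy is studied for distributed linear control in [4] and for linear-quadratic games in [5]. The closest work on power systems is [6], where chance constraints keep a dispatch with balanced Gaussian perturbations feasible. These results evaluate particular noise mechanisms, whose noise grows without bound as the leakage tends to zero. Their adversaries differ from ours, so the bounds are not directly comparable. Privacy against a single other participant is studied for exchange markets in [7]. Perfect privacy of actions is the no-signaling condition of decentralized control, which allows more than common randomness does [8], [9]. To our knowledge, the optimal cost as a function of coalition size, violation frequency, and leakage has not been determined before.

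Our tools come from complexity theory. Dual polynomials are read as secret sharing schemes in [10]. The channel in Lemma 2 adapts Špalek's dual polynomial for OR [11], and its exponential leakage bound is in the spirit of [12]. The lower bound follows the polynomial method [13]. It uses the complex-phase Grover operator of Kothari and O'Donnell, together with their approximate eigenvector [14], and an Efron–Stein-type decomposition [15]. The new steps are the layered construction, which loses no logarithmic factor, and a converse for unbounded real actions that may also depend on each agent's own data.

## III. Nomenclature

### A. Parameters

| Symbol | Meaning |
|---|---|
| $m,\ N$ | The number of buses and the number of MGs at each bus. |
| $k\in\{1,\dots,N\}$ | The largest coalition size. |
| $\delta,\ \varepsilon$ | The limits on the violation frequency and the leakage rate. |
| $\mathcal K$ | The set of safe bus injections. |
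| $C,\ c$ | Positive absolute constants that may change between lines. |

### B. Variables

| Symbol | Meaning |
|---|---|
| $\omega^0_t,\ \omega^i_t$ | The public data and the private data of MG $i$ at time $t$. |
| $u^i_t,\ p^i_t,\ c^i_t$ | The local schedule, its net injection, and its cost. |
| $r^i_t\in\mathbb R$ | The regulating power of MG $i$. |
| $x_t\in\mathbb R^m$ | The vector of bus injections. |
| $Y^i_t$ | The message received by MG $i$. |

## IV. Problem Formulation

### A. The Overall Structure

A *protocol* works as follows. At time $t$, a collector that knows all data up to $t$ and an independent random seed sends a message $Y^i_t$ to each MG. Then MG $i$ chooses $(u^i_t,r^i_t)$ as a function of $(\omega^0_{\le t},\omega^i_{\le t},Y^i_{\le t})$, subject to its local constraints. Every distributed algorithm has this form, with $Y^i_t$ consisting of the random bits of MG $i$ and everything it receives during slot $t$.

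### B. The Optimization Problem

**Assumption 1.** *For the MGs,*

*(1.1) The processes $\omega^0,\omega^1,\omega^2,\dots$ are mutually independent. Each may have any dependence over time.*

*(1.2) The finite-dimensional history $u^i_{\le t}$ must lie in a compact convex set. The injection $p^i_t$ is affine in $u^i_{\le t}$, and the cost $c^i_t$ is convex and continuous in it. The set and the two functions are measurably determined by $(\omega^0_{\le t},\omega^i_{\le t})$.*

*(1.3) The schedules and costs are uniformly bounded, $|p^i_t|\le1$, and the local constraints can be met causally.*

This covers linear storage dynamics, ramp limits, private cost functions, and loads that are correlated through public weather. Each entry of $x_t$ is the sum of $p^i_t+r^i_t$ over the MGs at one bus.

**Assumption 2.** *The voltages are safe exactly when $x_t$ lies in a closed convex set $\mathcal K$ with $[-b,b]^m\subseteq\mathcal K\subseteq[-\sqrt N,\sqrt N]^m$, where $b=\beta\sqrt N$ and $0<\beta\le1$.*

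The limits are thus on the scale of the uncoordinated fluctuations, which is when real-time coordination matters. The average cost and the violation frequency are

$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_i\mathbb E\big[c^i_t+(r^i_t)^2\big],\qquad G=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\{x_t\notin\mathcal K\}.\tag{2}$$

Let $J^*$ be the infimum of $J$ over protocols with $x_t\in\mathcal K$ a.s. for all $t$, with no privacy requirement.

### C. The Private Coordination Problem

For a coalition $\mathcal C$, let $-\mathcal C$ denote the other MGs. The leakage rate is the conditional mutual information per slot,

$$I_k=\max_{|\mathcal C|\le k}\ \limsup_{T\to\infty}\frac1T\,I\big(\omega^{-\mathcal C}_{\le T};\,Y^{\mathcal C}_{\le T}\,\big|\,\omega^0_{\le T},\omega^{\mathcal C}_{\le T}\big).\tag{3}$$

We define $\tilde I_k$ in the same way, with $(Y^{\mathcal C}_{\le T},x_{\le T})$ in place of $Y^{\mathcal C}_{\le T}$. A protocol is *perfectly private* if the information in (3) is zero for every $T$ and every $|\mathcal C|\le k$. The problem is

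$$\inf J\quad\text{s.t.}\quad G\le\delta,\quad I_k\le\varepsilon.\tag{4}$$

## V. Private Coordination and Its Price

In this section, we first remove all communication from a centralized policy. We then restore safety with random corrections that occasionally miss their target on purpose. Finally, we show that the resulting cost has the optimal order.

### A. The Developed Algorithm

**Lemma 1.** *Under Assumptions 1 and 2, there are locally feasible decisions $(\bar u^i_t,\bar r^i_t)$ that depend only on $(\omega^0_{\le t},\omega^i_{\le t})$ and cost at most $J^*+1$. They satisfy $|\bar r^i_t|\le2$, their net injections $w^i_t$ satisfy $|w^i_t|\le3$, and the conditional mean of their bus injections given $\omega^0$ lies in $\mathcal K$.*

*Proof.* Take a protocol without violations that costs at most $J^*+1$. Averaging the regulating powers within each bus preserves $x_t$, does not raise the cost, and gives $|r^i_t|\le1+N^{-1/2}\le2$. Set $(\bar u^i_t,\bar r^i_t)=\mathbb E[(u^i_t,r^i_t)\mid\omega^0,\omega^i]$. By (1.1), this expectation only integrates out the seed and the other private processes, so the decisions are causal. Convexity gives feasibility, and Jensen's inequality gives the cost bound. Since the injection is affine, $w^i_t=\mathbb E[p^i_t+r^i_t\mid\omega^0,\omega^i]$. The new bus injections therefore have conditional mean $\mathbb E[x_t\mid\omega^0]\in\mathcal K$. □

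Now fix one bus. Let $S_t=\sum_iw^i_t$ and $\mu_t=\mathbb E[S_t\mid\omega^0]$, so that $|\mu_t|\le\sqrt N$. The terms of $S_t$ are independent given $\omega^0$. With Hoeffding's inequality, we have

$$\mathbb E(S_t-\mu_t)^2\le9N,\qquad\Pr\{|S_t-\mu_t|>z\sqrt N\}\le2e^{-z^2/18}\quad(z\ge0).\tag{5}$$

Each MG will apply $\bar u^i_t$ and $r^i_t=\bar r^i_t+a^i_t$. The corrections $a^i_t$ add the cost

$$D_t=\sum_i\mathbb E\big[2\bar r^i_ta^i_t+(a^i_t)^2\big].\tag{6}$$

The corrections are sent through *token channels*. Take positive integers $d\le k$ and $M,R,L$ with $4M\le R$, $4R\le L$, and $6kdL\le N$. Define

$$\mathcal X=\{0,M,R\}\cup\{j^2L:1\le j\le d\},\qquad\gamma_x=\frac{\prod_{y\in\mathcal X\setminus\{0\}}y}{\prod_{y\in\mathcal X\setminus\{x\}}(y-x)}\quad(x\in\mathcal X).\tag{7}$$

These are multiples of the divided-difference weights on $\mathcal X$. They sum to zero and alternate in sign, and $\gamma_0=1$. The positive and negative parts of $\gamma$ thus have the same mass $\Gamma\ge1$.

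An *active* channel draws $X$ from $\gamma^+/\Gamma$ and has target $X=0$. An *idle* channel draws $X$ from $\gamma^-/\Gamma$ and has target $X=M$. In both cases, a uniformly random set of $X$ MGs receives the token 1 and the others receive 0. A draw that misses its target is called a *decoy*.

For $\delta>0$ and a small absolute constant $c_0\in(0,1]$, set

$$d=\lceil d_*\rceil,\quad L=\Big\lfloor\frac N{6kd}\Big\rfloor,\quad\alpha=c_0\beta\delta,\quad z_l=1+l\beta,\quad M_l=\lceil\alpha z_l^2L\rceil,\quad R_l=\Big\lfloor\frac L{4z_l^4}\Big\rfloor.\tag{8}$$

Let $l^*$ be the number of integers $l\ge1$ with $64\alpha z_l^6\le1$.

**Algorithm 1** Decoy Dispatch at One Bus and Time $t$

1. **Local Step.** Each MG applies $\bar u^i_t$, rounds $w^i_t$ to the nearest multiple of $b/N$, and uploads it. Let $\hat S_t$ be the sum.
2. **Token Step.** For each $l\le l^*$ and each sign $\pm$, the collector independently runs a channel with parameters $(d,M_l,R_l,L)$. It is active if $\pm\hat S_t>(l-\frac12)b$. MG $i$ receives only its own tokens $Y^i_{l,\pm}$.
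3. **Regulation Step.** MG $i$ applies $a^i_t=\sum_{l\le l^*}\frac b{M_l}\big(Y^i_{l,+}-Y^i_{l,-}\big)$.

### B. Theoretical Results

**Lemma 2.** *A token channel has the following properties.*

*(a) The decoy probability is at most $4MR/L^2$ when it is idle and at most $4M/R$ when it is active.*

*(b) $\mathbb E X$ is the same in both cases and is at most $3M$.*

*(c) The tokens of any $k$ MGs carry at most $e^{-d}MR/L^2$ nats about whether the channel is active. If $d=k$, they carry none.*

*Proof.* For $x\ne0$, we have $|\gamma_x|=\prod_{y\ne0,x}y/|y-x|$. We use the identities

$$\prod_{j\ge1}\Big(1-\frac1{4j^2}\Big)=\frac2\pi,\qquad\prod_{1\le i\le d,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le2.$$

They give $\gamma_R\le\frac\pi2\frac M{R-M}\le\frac{3M}R$ and $|\gamma_{j^2L}|\le\frac{2MR}{(j^2L-M)(j^2L-R)}\le\frac{3MR}{j^4L^2}$. The nodes $0$ and $R$ belong to the active law, and $M$ belongs to the idle law. Summing over $j$ proves (a).

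The weights annihilate linear functions, so the two means agree. The idle mean is at most $M+3(MR/L)\sum_jj^{-2}\le3M$. This proves (b).

For (c), fix an event concerning the tokens of a coalition, and let $f(x)$ be its probability given $X=x$. Put $q=d+2$. Order the MGs at random and give tokens to the first $x$. By symmetry, the forward difference $\Delta^qf(x)$ is the expected mixed difference of the event's indicator with respect to the tokens of the next $q$ MGs. This mixed difference vanishes unless all $q$ of them are in the coalition. Hence $|\Delta^qf|\le(2k/N)^q$, and $\Delta^qf=0$ if $d=k$.

A divided difference on integers $x_0<\dots<x_q$ is a convex combination of the numbers $\Delta^qf(x)/q!$ with $x_0\le x\le x_q-q$. This follows by induction on $x_q-x_0$, because for any missing integer $y\in(x_0,x_q)$,

$$f[x_0,\dots,x_q]=\frac{y-x_0}{x_q-x_0}f[x_0,\dots,x_{q-1},y]+\frac{x_q-y}{x_q-x_0}f[x_1,\dots,x_q,y].$$

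The active and idle probabilities of the event therefore differ by at most

$$\Big|\sum_x\gamma_xf(x)\Big|\le\frac{MR\,(d!)^2L^d}{q!}\Big(\frac{2k}N\Big)^q\le\frac{MR}{L^2}\Big(\frac{2kdL}N\Big)^q\le\frac{MR}{L^2}e^{-d},$$

and they are equal if $d=k$. Two laws at total variation distance $\tau$ share a common part of mass $1-\tau$, so they convey at most $\tau\ln2$ nats about a binary input. □

We will also use a standard fact. Suppose that the messages consist of parts that are independent given all the data $\omega$. Then the information in (3) is at most $I(\omega;Y^{\mathcal C}_{\le T})$, which is at most the sum of the mutual informations between $\omega$ and the parts. Leakage bounds can thus be added over channels, buses, and slots.

**Lemma 3.** *Under Assumptions 1 and 2, let $0<\delta\le1$ and $\alpha L\ge1$. In each slot, Algorithm 1 keeps the bus injection in $[-b,b]$ with probability at least $1-\delta$, leaks at most $\varepsilon$ nats to any $k$ MGs, and has $D_t\le Ckd/\delta$.*

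*Proof.* For $l\le l^*$, we have $1\le M_l\le2\alpha z_l^2L\le L/(32z_l^4)$, and so $R_l\ge L/(8z_l^4)\ge4M_l$. The channels are therefore well defined, and

$$\frac{M_lR_l}{L^2}\le\frac\alpha{2z_l^2},\qquad\frac{M_l}{R_l}\le16\alpha z_l^6,\qquad\sum_{l\ge1}z_l^{-2}\le\frac1\beta.\tag{9}$$

*Safety.* Without decoys, a layer with two idle channels contributes zero. A layer with an active channel contributes $-b\,\mathrm{sign}(\hat S_t)$. If also $|\hat S_t|\le(l^*+\frac12)b$, then $|\hat S_t+\sum_ia^i_t|\le b/2$. Since $|S_t-\hat S_t|\le b/2$, the injection is then in $[-b,b]$.

Let $q_l=\Pr\{|\hat S_t|>(l-\frac12)b\}$. This event implies $|S_t-\mu_t|>(z_l-3)\sqrt N$, so $q_l\le Cz_l^{-8}$ by (5). Also, $64\alpha z_{l^*+1}^6>1$. By Lemma 2(a) and (9), the probability of a decoy or of $|\hat S_t|>(l^*+\frac12)b$ is at most

$$\sum_{l\ge1}\big(4\alpha z_l^{-2}+64\alpha z_l^6q_l\big)\le C\alpha/\beta.$$

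We choose $c_0$ so that this is at most $\delta$.

*Privacy.* By Lemma 2(c) and (9), the leakage is at most $e^{-d}\alpha/\beta\le e^{-d}\delta$. If $d<k$, then $d\ge\ln(\delta/\varepsilon)$ and this is at most $\varepsilon$. If $d=k$, the leakage is zero.

*Cost.* By Lemma 2(b), $\mathbb E[a^i_t\mid\omega]=0$, so the first term of (6) vanishes. Given $\omega$, the tokens of one MG are independent and have variances at most $3M_l/N$. Since $L\ge N/(12kd)$,

$$D_t\le\sum_l\frac{6b^2}{M_l}\le\frac{6b^2}{\alpha\beta L}=\frac{6N}{c_0\delta L}\le\frac{72kd}{c_0\delta}.\qquad\square$$

**Theorem 1.** *Under Assumptions 1 and 2, for all $\delta,\varepsilon\in[0,1]$ there is a protocol with $G\le\delta$, $I_k\le\varepsilon$, and*

$$J\le J^*+\frac{Cm^2}\beta\,\kappa(\delta,\varepsilon).\tag{10}$$

*If $\varepsilon=0$, it is perfectly private. If $\delta=0$, it also satisfies $\tilde I_k\le\varepsilon$.*

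*Proof.* First let $m=1$. Besides Algorithm 1, we use two simple corrections.

The *local* correction is $a^i_t=\mathbb E[w^i_t\mid\omega^0]-w^i_t$. It needs no messages and has $D_t\le21N$.

The *Gaussian* correction uses balanced noise, in the spirit of [6]. It sends MG $i$ the value

$$a^i_t=-\frac{S_t-\mu_t}N+\zeta^i-\frac1N\sum_j\zeta^j,$$

with fresh independent $\zeta^j\sim\mathrm{Normal}(0,\sigma^2)$ and $\sigma^2=9k/(N\varepsilon)$. For $k\le N/2$, the conditional law of a coalition's messages has relative entropy at most $k(S_t-\mu_t)^2/(N^2\sigma^2)$ from its centered version. By (5), the leakage per slot is at most $\varepsilon$. The first term of (6) equals $-\frac2N\sum_i\mathbb E\,\mathrm{Cov}(\bar r^i_t,w^i_t\mid\omega^0)\le12$. Hence $D_t\le21+9k/\varepsilon$.

Both corrections make the injection exactly $\mu_t$, which is safe and is a function of the public data. They therefore have $G=0$ and $\tilde I_k=I_k$.

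Suppose that $\varepsilon\ge\delta$. We use the Gaussian correction if $k<\varepsilon N/2$, and the local one otherwise. Since $\kappa\ge\min\{N,k/(2\varepsilon)\}$, we obtain $D_t\le C\kappa$.

Suppose that $\varepsilon<\delta$, so that $\kappa\ge\min\{N,kd/(4\delta)\}$. If $\alpha L\ge1$, then $kd/\delta\le N$, and Algorithm 1 gives $D_t\le C\kappa$. Otherwise $N<12kd/(c_0\beta\delta)$, and the local correction gives $D_t\le C\kappa/\beta$.

For general $m$, we run this construction independently at each bus with $(\delta/m,\varepsilon/m)$. All buses use the same type of correction. Thus $x_t$ either equals the conditional mean in Lemma 1, or lies in $[-b,b]^m$ with probability at least $1-\delta$. Finally, $\kappa(\delta/m,\varepsilon/m)\le m\kappa(\delta,\varepsilon)$, and $\kappa\ge1/2$ absorbs the additive 1 in Lemma 1. □

For the converse, consider a *balancing system*. It has one bus, $\mathcal K=[-b,b]$, no public data, no schedules, and $c^i_t=0$. The injections $p^i_t=\omega^i_t$ are symmetric about zero and independent over $i$ and $t$. Their laws may depend on $i$ but not on $t$, and need not be bounded. Let $S=\sum_ip^i_1$ and $V=\mathbb ES^2\in(0,\infty)$. The centralized rule that splits the imbalance equally costs $V/N$.

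**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Take a balancing system with $\mathbb E|S|\ge b+\sqrt V/2$, and let $\delta\le1/20$ and $\varepsilon\le\varepsilon_0$. For every protocol with $G\le\delta$,*

*(a) $I_k\le\varepsilon$ implies $J\ge c\,\kappa(\delta,\varepsilon)\,V/N$;*

*(b) $\tilde I_k\le\varepsilon$ implies $J\ge c\,\kappa(0,\varepsilon)\,V/N$.*

*Proof.* See Appendix B. □

The proof of (a) uses only the coalition's own data and set points, so encrypting the messages does not avoid it. The proof of (b) additionally uses only whether each slot is safe. The case $\varepsilon=0$ covers every protocol whose total leakage is $o(T)$.

Let $\Pi$ be the supremum of the value of (4) minus $J^*$, over all systems that satisfy Assumptions 1 and 2 with given $m,N,\beta$. Define $\tilde\Pi$ in the same way with $\tilde I_k$.

**Corollary 1.** *For $\beta\le1/5$, $\delta\le1/20$, and $\varepsilon\le\varepsilon_0$,*

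$$c\,\kappa(\delta,\varepsilon)\le1+\Pi\le\frac{Cm^2}\beta\kappa(\delta,\varepsilon),\qquad c\,\kappa(0,\varepsilon)\le1+\tilde\Pi\le\frac{Cm^2}\beta\kappa(0,\varepsilon).\tag{11}$$

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, take $\mathcal K=[-b,b]^m$. Give the MGs at the first bus independent uniform $\pm1$ injections, and give all other MGs zero injections. Then $V=N$ and $J^*\le1$. The sharp Khintchine inequality [16] gives $\mathbb E|S|\ge\sqrt{N/2}\ge b+\sqrt N/2$, so Theorem 2 applies to the first bus. □

Corollary 1 implies that, for fixed $m$ and $\beta$ and for $0<\delta\le1/20$, the worst-case price of perfect privacy per MG vanishes exactly when $k=o(\sqrt{\delta N})$. It also shows that the price grows only logarithmically in $1/\varepsilon$ once $\varepsilon<\delta$, and then saturates. Under a hard limit it grows linearly in $1/\varepsilon$ until it reaches order $N$.

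## VI. Practical Implementation

### A. Removing the Collector

**Corollary 2.** *Suppose that the MGs at each bus have private pairwise links and follow the protocol. If $\varepsilon=0$ or $\varepsilon<\delta$, Theorem 1 holds without a collector.*

*Proof.* In these cases the protocol either sends no messages or is Algorithm 1, for which $k\le N/6$. The token step has finite inputs and rational probabilities. It is therefore a deterministic function of the uploads and of a uniform element of a finite cyclic group. This element can be taken as the sum of uniform elements drawn by the MGs.

By [17], $N$ protocol-following parties with private links can compute any function on finite sets so that the view of fewer than $N/2$ of them can be simulated exactly from their own inputs and outputs. Applying this in every slot adds no leakage. □

### B. Use with a Learned Policy

The token step needs only $(N,\beta,k,\delta,\varepsilon)$. The privacy and cost bounds in Lemma 3 hold for any law of the uploads, and the safety bound uses only $|\mu_t|\le\sqrt N$ and (5). Algorithm 1 can therefore be placed on top of any local policy with these properties, including one found by RL. The required regulating range is

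$$|a^i_t|\le\sum_l\frac b{M_l}\le\frac{Ckd}{\beta\delta\sqrt N}.$$

## VII. Numerical Example

We illustrate the weights (7) on the nodes $\{0,1,10,100\}$ with $N\ge600$. The two laws of $X$ are shown in TABLE I.

TABLE I. EXACT PROBABILITIES OF ONE TOKEN CHANNEL

| State | $X=0$ | $X=1$ | $X=10$ | $X=100$ |
|---|---|---|---|---|
| Idle | 0 | 1000/1001 | 0 | 1/1001 |
| Active | 891/1001 | 0 | 110/1001 | 0 |

Both laws have mean $1100/1001$ and second moment $11000/1001$. The joint law of two tokens depends only on these moments. No pair of MGs can thus distinguish the two states, although the total meets its target with probability at least $0.89$ in each.

## VIII. Conclusion

For convex dispatch with independent private data, quadratic regulation cost, and limits of order $\sqrt N$, the worst-case price of privacy is given by (1), within the range of Corollary 1. Rare violations make perfect privacy of the messages affordable, because they can serve as decoys. This benefit disappears when the coalition can see which slots were violated. Sharp constants, the optimal dependence on $m$ and $\beta$, and private learning of the local policies remain open.

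## APPENDIX A
## A BOUNDED TEST OF LOW DEGREE

Let $y\in\mathbb R^{2n}$ have $y_j=0$ for $j>n$. Put $\Lambda=\mathrm{diag}(y)$ and $\psi=(2n)^{-1/2}\mathbb 1$. With $\mathrm i$ the imaginary unit, define

$$\xi_j=\frac{\mathrm iy_j}{1-\mathrm iy_j},\qquad\Xi=\mathrm{diag}(\xi),\qquad\Theta=2\psi\psi^*-\mathbf I,\qquad U=\Theta(\mathbf I+2\Xi).$$

Since $1+2\xi_j=(1+\mathrm iy_j)/(1-\mathrm iy_j)$, the matrix $U$ is unitary. It is the operator of [14], up to a sign convention. For an integer $d\ge1$, let

$$P=\mathrm{Im}\,\psi^*U^d\psi,\qquad\bar y=\psi^*\Lambda\psi,\qquad s=\|\Lambda\psi\|,\qquad\rho=\min\{1,\ s+d|\bar y|\}.$$

A superscript $(j)$ means that $y_j$ is replaced by zero. Note that $|P|\le1$, $|\bar y|\le s$, $|\xi_j|\le1$, and $\|\Xi\psi\|\le\rho$.

**Lemma 4.** *For every such $y$,*

*(a) $|P-\sin(2d\bar y)|\le2s^2+10d|\bar y|s$;*

*(b) $\sum_{j\le n}(P-P^{(j)})^2\le36d^2\rho^2/n$;*

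*(c) $\psi^*U^d\psi-1$ is a linear combination of products $\prod_{l=1}^q\psi^*\Xi^{n_l}\psi$ with $1\le q\le d$ and $n_l\ge1$. The coefficients do not depend on $y$, and their absolute values sum to at most $9^d$.*

*Proof.* Write $\psi=v+g$ with $g=\mathrm i\Lambda\psi$, so that $\|g\|=s$. Then $(\mathbf I+2\Xi)v=\psi+g$, and therefore

$$Uv=v+2\mathrm i\bar y\psi.\tag{12}$$

(a) The claim is trivial for $s\ge1$. For $s<1$, we have $\|v\|\le\sqrt2$, and (12) gives

$$\|Uv-e^{2\mathrm i\bar y}v\|\le2\bar y^2\|v\|+2|\bar y|s\le5|\bar y|s.$$

The matrix $Z=U^d-e^{2\mathrm id\bar y}\mathbf I$ is normal, so $\|Z^*v\|=\|Zv\|\le5d|\bar y|s$. Since $\|Z\|\le2$, the identity $\psi^*Z\psi=\psi^*Zv+v^*Zg+g^*Zg$ proves the claim.

(b) By (12), $\|U^t\psi-\psi\|\le\min\{2,\ 2t|\bar y|+2s\}\le2\rho$ for $t\le d$. Hence $\|\Xi U^t\psi\|\le3\rho$. Telescoping gives

$$\psi^*\big(U^d-(U^{(j)})^d\big)\psi=2\sum_{t=0}^{d-1}\big[\psi^*(U^{(j)})^{d-1-t}\Theta\big]_j\,\big[\Xi U^t\psi\big]_j.$$

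The row vector in the first bracket has unit norm. By symmetry, its $j$th entry equals each of its last $n$ entries, so this entry has modulus at most $n^{-1/2}$. Minkowski's inequality now bounds the Euclidean norm of $(P-P^{(j)})_{j\le n}$ by $6d\rho/\sqrt n$.

(c) Expand the $d$ factors $(2\psi\psi^*-\mathbf I)(\mathbf I+2\Xi)$. Each has total coefficient weight 9. The terms without $\Xi$ sum to 1, and every other term has the stated form. □

## APPENDIX B
## PROOF OF THEOREM 2

*Step 1: Reduction to one slot.* We may assume that $J<\infty$. Let $\tau$ be an independent uniform time in $\{1,\dots,T\}$, and put $(w,a)=(p_\tau,r_\tau)\in\mathbb R^N\times\mathbb R^N$. The data are independent over agents and time, and $w$ is independent of $\tau$. By data processing,

$$I\big(\omega^{-\mathcal C}_{\le T};Y^{\mathcal C}_{\le T}\mid\omega^{\mathcal C}_{\le T}\big)\ge\sum_{t\le T}I\big(\omega^{-\mathcal C}_t;r^{\mathcal C}_t,\omega^{\mathcal C}_t\big)\ge T\,I(w_{-\mathcal C};a_{\mathcal C}\mid w_{\mathcal C}).$$

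Write $S=\sum_iw_i$ and $\mathcal E=\{|S+\sum_ia_i|\le b\}$. For any $\theta>0$ and large $T$, the inequalities

$$\mathbb E\|a\|^2\le J,\qquad\Pr(\mathcal E^c)\le\delta,\qquad I(w_{-\mathcal C};a_{\mathcal C}\mid w_{\mathcal C})\le\varepsilon\quad(|\mathcal C|\le k)\tag{13}$$

hold with $\theta$ added to each right side. In case (b), the last one holds with $(a_{\mathcal C},1_{\mathcal E})$ in place of $a_{\mathcal C}$. As $\theta\to0$, we have $\kappa(\delta+\theta,\varepsilon+\theta)\to\kappa(\delta,\varepsilon)$ and $\kappa(0,\varepsilon+\theta)\to\kappa(0,\varepsilon)$. It thus suffices to prove the bounds from (13) for $\delta\le1/19$ and $0<\varepsilon\le2\varepsilon_0$.

Let $h=\mathrm{sign}(S)$, which has mean zero. The hypothesis on $S$ gives $b\le\sqrt V/2$ and

$$-\mathbb E\Big[h1_{\mathcal E}\sum_ia_i\Big]\ge\mathbb E|S|-b-\sqrt{\delta V}\ge\frac{\sqrt V}4,\qquad\mathbb E\Big[1_{\mathcal E}\Big(\sum_ia_i\Big)^2\Big]\le\frac{9V}4.\tag{14}$$

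In particular, $J\ge V/(16N)$.

*Step 2: Blocks.* For an integer $1\le B\le k$, let $n=\lceil N/B\rceil\le2N/B$. Add agents with zero data and zero actions, and split the agents at random into $n$ blocks of size $B$. Let $A_j$ be the sum of the actions in block $j$. Two agents share a block with probability at most $1/n$. By (14), some fixed partition therefore satisfies

$$J_B:=\mathbb E\big[1_{\mathcal E}\|A\|^2\big]\le J+\frac{9V}{4n}.\tag{15}$$

For $B=1$, we simply have $J_1\le J$.

Let $W_j$ be the data of block $j$, and put $h_j=\mathbb E[h\mid W_{\le j}]-\mathbb E[h\mid W_{<j}]$. Then $h=\sum_jh_j$, $|h_j|\le2$, and $\sum_j\mathbb Eh_j^2\le1$. By independence, $\mathbb E[h_j\mid W_{-j}]=0$.

Let $\mathcal D$ be a set of at most $d$ blocks, where $dB\le k$. Let $F$ be a square-integrable function of their actions. In case (b), $F$ may also depend on $1_{\mathcal E}$. We claim that

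$$\Big|\mathbb E\Big[\Big(h-\sum_{j\in\mathcal D}h_j\Big)F\Big]\Big|\le2(1+2d)\sqrt{\varepsilon\,\mathbb E|F|^2}.\tag{16}$$

To see this, let $\nu$ be the joint law of $w$ and the arguments of $F$. Let $\nu'$ be the law obtained by redrawing those arguments from their conditional law given $W_{\mathcal D}$ alone. Under $\nu'$, the integrand $f$ in (16) has mean zero and the law of $F$ is unchanged. By (13), $\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\le\mathrm{KL}(\nu\|\nu')\le\varepsilon$. The Cauchy–Schwarz inequality gives

$$\Big|\int f\,(d\nu-d\nu')\Big|^2\le2\varepsilon\int|f|^2\,(d\nu+d\nu').$$

Since $|f|\le(1+2d)|F|$, this proves (16).

*Step 3: Proof of (b).* Apply (16) to each $F=A_j1_{\mathcal E}$ with $d=1$. Together with (14), this gives

$$\frac{\sqrt V}4\le\sum_j\Big(\sqrt{\mathbb Eh_j^2}+6\sqrt\varepsilon\Big)\sqrt{\mathbb E[1_{\mathcal E}A_j^2]}\le(1+6\sqrt{\varepsilon n})\sqrt{J_B}.$$

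Take $B=\min\{k,\lceil\varepsilon N\rceil\}$. If $B=1$, then $k=1$ or $\varepsilon N\le1$, and $J\ge J_1\ge cV\min\{1,k/(\varepsilon N)\}$. If $B\ge2$, then $\varepsilon n\ge1/2$, so $J_B\ge cV/(\varepsilon n)$. For small $\varepsilon_0$, (15) then gives $J\ge cVB/(\varepsilon N)$, which implies the same bound. This proves (b).

*Step 4: The main estimate for (a).* Suppose that a number $\eta$ and positive integers $d,B$ satisfy

$$\delta\le\eta\le\tfrac1{19},\qquad dB\le k,\qquad e^{12d}\varepsilon\le\eta,\qquad1296d^2\le\eta n.\tag{17}$$

We show that

$$J_B\ge2\cdot10^{-6}\,\frac{d^2V}{\eta n}.\tag{18}$$

Put $\lambda=10\eta/\sqrt V$, and apply Appendix A to $y_j=\lambda nA_j/d$ for $j\le n$. Then

$$2d\bar y=\lambda\sum_ia_i,\qquad\Sigma:=\mathbb E[1_{\mathcal E}s^2]=\frac{50\eta^2nJ_B}{d^2V}.$$

Assume that (18) fails, so that $\Sigma<10^{-4}\eta$. By (14), $\mathbb E[1_{\mathcal E}(d\bar y)^2]\le(7.5\eta)^2$. Hence

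$$\mathbb E\rho^2\le\eta+2\Sigma+2(7.5\eta)^2\le9\eta.\tag{19}$$

We first show that safety makes $P$ correlated with $h$. On $\mathcal E$, we have $-h\sin(2d\bar y)\ge\sin(\lambda|S|)-\lambda b$. Off $\mathcal E$, we have $-hP\ge-1\ge\sin(\lambda|S|)-\lambda b-2$. Lemma 4(a) and the inequality $\sin x\ge x-x^2/\pi$ for $x\ge0$ give

$$\begin{aligned}-\mathbb E[hP]&\ge\lambda(\mathbb E|S|-b)-\frac{\lambda^2V}\pi-2\eta-2\Sigma-75\eta\sqrt\Sigma\\&\ge(5-1.68-2-0.01-0.18)\,\eta>\eta.\end{aligned}\tag{20}$$

We next show that privacy forbids this correlation. Each product in Lemma 4(c) is the average of the monomials $F=\xi_{j_1}^{n_1}\cdots\xi_{j_q}^{n_q}$ over independent uniform indices in $\{1,\dots,2n\}$. A monomial with an index above $n$ is zero. For any other monomial, with index set $\mathcal D$,

$$hF=\sum_{j\le n}h_j\,(F-F^{(j)})+\Big(h-\sum_{j\in\mathcal D}h_j\Big)F,$$

because $F^{(j)}=0$ for $j\in\mathcal D$ and $F^{(j)}=F$ otherwise. Since $|F|\le|\xi_{j_1}|$, the average of $\sqrt{\mathbb E|F|^2}$ over the indices is at most $\sqrt{\mathbb E\|\Xi\psi\|^2}\le\sqrt{\mathbb E\rho^2}$.

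We now sum over the expansion, take imaginary parts, and apply (16). With Lemma 4(b) and $1+2d\le3^d$, this yields

$$\begin{aligned}|\mathbb E[hP]|&\le\Big|\sum_j\mathbb E\big[h_j(P-P^{(j)})\big]\Big|+2(1+2d)\,9^d\sqrt{\varepsilon\,\mathbb E\rho^2}\\&\le\Big(\frac{6d}{\sqrt n}+2\cdot27^d\sqrt\varepsilon\Big)\sqrt{\mathbb E\rho^2}.\end{aligned}$$

By (17) and $12\cdot27^d\le e^{6d}$, each term in the parentheses is at most $\sqrt\eta/6$. With (19), we obtain $|\mathbb E[hP]|\le\eta$. This contradicts (20), so (18) holds.

*Step 5: Choice of parameters.* If $N<25920$, then (a) follows from $J\ge V/(16N)$ and $\kappa\le N$. Otherwise, set

$$\eta=\max\Big\{\delta,\ e^{12}\varepsilon,\ \frac{1296}N\Big\},\qquad Q=\frac{\eta N}{1296},\qquad d_1=\Big\lfloor\frac1{12}\ln\frac\eta\varepsilon\Big\rfloor,\qquad d=\min\{k,\lfloor\sqrt Q\rfloor,d_1\}.$$

For small $\varepsilon_0$, we have $\eta\le1/19$. Also, $Q\ge1$ and $d_1\ge1$. Since $d_*\le2\ln(\eta/\varepsilon)$, we have $d_1\ge d_*/48$.

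If $d<d_1$, take $B=1$. If $d=d_1$, take $B=\lfloor\min\{k/d,\ Q/d^2\}\rfloor\ge1$. In both cases (17) holds, and

$$Bd^2\ge\frac1{96}\min\{kd_*,Q\}.$$

In the first case, $J\ge J_1$. In the second case, distinguishing $\eta\le\sqrt\varepsilon$ from $\eta>\sqrt\varepsilon$ gives

$$\frac{d^2}\eta\ge\min\Big\{\varepsilon^{-1/2},\ \Big\lfloor\frac1{24}\ln\frac1\varepsilon\Big\rfloor^2\Big\}.$$

We choose the absolute constant $\varepsilon_0$ so small that the right side of (18) is then at least twice the term $9V/(4n)$ in (15). In both cases,

$$J\ge c\,\frac{VBd^2}{\eta N}\ge c\,\frac VN\min\Big\{\frac{kd_*}\eta,\ \frac N{1296}\Big\}.$$

Either $\eta\le e^{12}(\delta+\varepsilon)$ or $\eta=1296/N$. The last minimum is therefore at least $c\,\kappa(\delta,\varepsilon)$, which proves (a). □
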